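\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ntr}{\overline{\operatorname{tr}}}

\title{Sharp Lower Bounds for Learning the Last Parameter\\ of a Hamiltonian from Time Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating one coefficient of a Hamiltonian from its time evolution can be hard even when all other coefficients are known. For $k$-local Hamiltonians on $n$ qubits with coefficients in $[-1,1]$ and fixed $k$, Chen, Li and Slote proved that error $\eta$ requires $\Omega(n^{(k-2)/2}/\eta)$ queries of duration at most $1/\eta$. Without locality, their bound is $2^{(1/2-o(1))n}/\eta$.

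We remove the restriction on duration and find the optimal bounds: the query complexity is $\Theta(n^{(k-1)/2}/\eta)$ for every fixed odd $k\ge3$, and $\Theta(2^n/\eta)$ without locality. For growing odd $k$ our bounds match within a factor $O(k^2)$. For even $k$ a factor $O(\sqrt{nk})$ remains. However, the lower bound $\Omega(n^{(k-1)/2}/\eta)$ holds for every fixed $k\geq 3$ once the other coefficients carry an inverse-polynomial uncertainty.

The main construction combines a two-qubit gadget with three low-degree polynomials on the hypercube that are never simultaneously small. We also show that a single polynomial cannot reach the new exponent. This answers a question of Chen, Li and Slote, for fixed degree and up to logarithms.
\end{abstract}

\tableofcontents

\section{Introduction}

We study how many uses of a quantum evolution are needed to learn one of its parameters. The question arises whenever a single field or coupling has to be calibrated inside a large interacting system.

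Concretely, let
\[
H=M+\beta P,\qquad M=\sum_{Q\neq P}\alpha_QQ,
\]
be a $k$-local Hamiltonian on $n$ qubits, expanded in Pauli strings with coefficients in $[-1,1]$. The learner knows $M$ and $P$. It may apply $e^{-iHt}$ for times of its choice, with arbitrary quantum operations in between, and it must estimate $\beta$ to error $\eta$. Chen, Li and Slote~\cite{CLS} introduced this task as \emph{last parameter recovery}. Their main theorem~\cite[Corollaries 3.3 and 3.4]{CLS} says that $m$ queries of duration at most $\tau_{\max}$ can succeed only if
\begin{equation}\label{eq:old}
\max(1,\eta\tau_{\max})\cdot m\gtrsim g/\eta .
\end{equation}
Here $g=k^{-5}(n/k)^{(k-2)/2}$ for $k=O(n^{1/3})$, and $g=(n/2k)^{\lfloor (k-1)/2\rfloor/2}$ for larger $k$. For $k=n$ one can take $g=2^{(1/2-o(1))n}$.

Two questions remain. First, \eqref{eq:old} does not exclude a learner that makes one very long query. Second, it does not identify the correct dependence on $n$ and $k$.

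\subsection{Our Results}

\paragraph{Sharp bounds for last parameter recovery.}
Let $m^*(P)$ be the number of queries needed for the worst $M$, with no limit on evolution time, and let $|P|$ be the weight of $P$. Put
\[
N=\sum_{j=0}^{k-1}3^j\binom{n-1}{j},
\]
the number of $k$-local Pauli strings with an $X$ on a given qubit.

\begin{theorem}\label{thm:main}
Let $2\le k\le n$ and $0<\eta\le1/2$. The following hold with absolute constants.
\begin{enumerate}[(i)]
\item If $k$ is odd and $|P|=2$, then $m^*(P)\gtrsim \sqrt N/(k^2\eta)$.
\item If $k\in\{3,n\}$ and $|P|=1$, then $m^*(P)\gtrsim\sqrt N/\eta$.
\item For every $k$, if $|P|=1$, then $m^*(P)\gtrsim\sqrt{N/(nk)}\,/\eta$.
\item For every $k$ and $P$, we have $m^*(P)\lesssim\sqrt{|P|N}/\eta$. This is achieved using forward evolution only, for total time $O(1/\eta)$.
\end{enumerate}
\end{theorem}

The table compares the two results for the worst $P$, omitting the common factor $1/\eta$.
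\begin{center}
\begin{tabular}{lll}
\hline
Locality & Bound \eqref{eq:old}, for $\tau_{\max}\le1/\eta$ & Theorem~\ref{thm:main}, for any durations\\
\hline
$k=3$ & $\Omega(\sqrt n)$ & $\Theta(n)$\\
fixed odd $k$ & $\Omega(n^{(k-2)/2})$ & $\Theta(n^{(k-1)/2})$\\
fixed even $k$ & $\Omega(n^{(k-2)/2})$ & $\Omega(n^{(k-2)/2})$ and $O(n^{(k-1)/2})$\\
$k\gg n^{1/3}$ & about $(n/2k)^{k/4}$ & $N^{1/2\pm o(1)}$\\
$k=n$ & $2^{(1/2-o(1))n}$ & $\Theta(2^n)$\\
\hline
\end{tabular}
\end{center}

\noindent\textit{The target.}
The problem as defined in~\cite{CLS} allows any $k$-local $P$, although the hard instances there have $|P|=1$. For fixed odd $k$, our tight bound holds for every $P$ of weight at least two (Corollary~\ref{cor:fixed}). For $k=3$ it holds for every $P$.

\medskip\noindent\textit{The learning model.}
The lower bounds allow quantum memory, adaptivity, controlled evolution and backward evolution. They also imply that a learner whose queries last at least $\tau_{\min}$ needs total time at least $m^*(P)\tau_{\min}$.

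\paragraph{Every locality, with approximate knowledge.}
The parity of $k$ stops mattering if the other coefficients are slightly uncertain.

\begin{theorem}\label{thm:approx}
Fix $k\ge3$. Let $|P|=1$, let $0<\eta\le1/2$, and let $n$ be large. Estimating the coefficient of $P$ to error $\eta$ takes $\Omega_k(n^{(k-1)/2}/\eta)$ queries, even if every other coefficient is known to within $C_k\,\eta\, n^{-\lfloor(k-1)/2\rfloor}$, for a suitable constant $C_k$. With backward evolution, $O_k(n^{(k-1)/2}\eta^{-1}\log^3(n/\eta))$ queries suffice even if the other coefficients are unknown.
\end{theorem}

\paragraph{The limit of a single polynomial.}
The bound \eqref{eq:old} comes from a real polynomial of degree $d=k-1$ that has bounded coefficients and is large at every point of the hypercube. For fixed $d$, the construction in~\cite[Theorem 4.3]{CLS} has absolute minimum $\Omega(n^{(d-1)/2})$, and its authors ask whether this is tight. It is, up to logarithms.

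\begin{theorem}\label{thm:limit}
Fix $d\ge2$ and $r\ge1$. Let $f:\{\pm1\}^n\to\R^r$ have components of degree at most $d$ with Fourier coefficients in $[-1,1]$. If $r=1$ or $d$ is odd, then
\[
\min_x|f(x)|=O_{d,r}\big((n\log n)^{(d-1)/2}\big).
\]
\end{theorem}

In contrast, for $r=3$ and even $d$ we attain the order $n^{d/2}$, the most that Parseval's identity allows.

\subsection{Our Techniques}

\paragraph{Removing the duration.}
We compare $M+2\eta P$ with $M-2\eta P$ and arrange that they have exactly the same spectrum. Only their eigenvectors differ, so long evolutions do not separate them.

\paragraph{Three polynomials and two qubits.}
Suppose the target qubit sees a field $b(x)$ determined by the state $x$ of the other qubits. A field with a component along $P$ leaks $\beta$ into the spectrum, so one qubit can use only two components. With two qubits we can use three: we show that
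\[
\tfrac12b_1\,Z\otimes I+I\otimes(b_1X+b_2Y+b_3Z)
\]
hides $X\otimes X$ at scale $|b|$, whatever the direction of $b$. For the field we take
\[
b=\big(e_d(x),\ e_1(y)e_{d-1}(x),\ e_2(y)e_{d-2}(x)\big),
\]
where $e_j$ is the elementary symmetric polynomial of degree $j$. One of $e_1(y),e_2(y)$ is always large. So is one of $e_d(x),e_{d-1}(x)$, and for even $d$ so is one of $e_d(x),e_{d-2}(x)$.

\paragraph{One qubit at locality three.}
Here the other qubits have dynamics of their own. Bounded three-body terms can produce ladders of equally spaced energy levels with spacing $\Omega(n)$. Coupling the target to a ladder gives a second-order energy shift, which keeps the effective field on the target away from zero.

\subsection{Related Work}

The closest work is~\cite{CLS}. We take from it the problem, the reduction through small blocks to absolute minima on the hypercube, and the use of elementary symmetric polynomials.

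The observation that a rotation of the eigenbasis does not accumulate with time is not new. It underlies the lower bound on quantum control of Dutkiewicz, O'Brien and Schuster~\cite{DOS} and later bounds of Zhou and Gong~\cite{ZG} and Li, He and Yang~\cite{LHY}. The basic example hides $\beta X$ behind one term $\Lambda Z$, which gives only $\Omega(1/\eta)$ queries if coefficients are at most one. Our task is to obtain the effect of $\Lambda\approx\sqrt N$ from bounded terms. Cao and Nagaj~\cite{CN} build strong effective interactions from many weak ones at low energy, whereas we need the effect throughout the spectrum.

Heisenberg-limited learning algorithms include~\cite{HTFS,BLMT,SLO}. Shin and Tong~\cite{ST} estimate one coefficient of an unknown $H$ with $\widetilde O(\|H\|/\eta)$ forward queries, where $\|H\|$ can have order $n^k$ in our setting. They and He et al.~\cite{He} also prove evolution-time lower bounds for learning the whole coefficient vector. Those bounds do not apply to a single coefficient. We know of no earlier improvement to the exponents in \eqref{eq:old}.

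\subsection{Outlook}

Theorem~\ref{thm:main} does not settle every case. A gap of order $\sqrt n$ remains for fixed even $k$, and for one-qubit targets with fixed odd $k\ge5$. For even $k$, Theorem~\ref{thm:limit} shows that no bounded number of polynomials has a large enough absolute minimum to close it. We also do not know whether the factor $k^2$ in Theorem~\ref{thm:main}(i) can be removed.

\section{Preliminaries}

\paragraph{Notation.}
We write $\|A\|$ for the operator norm, $\ntr$ for the normalized trace, and $\|A\|_F^2=\ntr(A^\dagger A)$. Pauli strings are orthonormal for the latter norm. For vectors, $|\cdot|$ is the Euclidean norm, and $\sigma=(X,Y,Z)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, except for any dependence shown in a subscript. The Fourier coefficient $\widehat f(S)$ is the coefficient of $\prod_{i\in S}x_i$ in the multilinear expansion of $f$.

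\subsection{Access model and problem statement}

A \emph{query} applies $\sum_c|c\rangle\langle c|\otimes e^{-iHt_c}$, where $c$ is a control register and the $t_c$ are arbitrary real numbers. Between queries the learner may apply any operation independent of the unknown coefficients. By deferring measurements, this model includes the learning trees of~\cite[Definition 2.3]{CLS}.

\begin{definition}[Last parameter recovery~\cite{CLS}]
The learner is given a Pauli string $P$ with $1\le|P|\le k$, and a $k$-local $M$ with coefficients in $[-1,1]$ and no $P$ term. It queries $H=M+\beta P$ for an unknown $\beta\in[-1,1]$. It must output $\beta$ to within $\eta$ with probability at least $2/3$. We let $m^*(P)$ be the least worst-case number of queries that suffices for every $M$.
\end{definition}

Qubit permutations and single-qubit Clifford gates permute Pauli coefficients up to sign. Hence, for given $n,k,\eta$, the value $m^*(P)$ depends only on $|P|$.

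\subsection{Metrics}

Define $D(H,H')=\sup_{t\in\R}\|e^{-iHt}-e^{-iH't}\|$. It is at most $2$, and it is unchanged when both arguments are scaled by the same nonzero number. If $H$ and $H'$ share a block decomposition, it is the maximum over the blocks. The next lemma is the standard hybrid argument.

\begin{lemma}\label{lem:hybrid}
Suppose the coefficients of $P$ in $H_+$ and $H_-$ are $2\eta$ and $-2\eta$. A learner that succeeds on both makes $m\ge1/(3D(H_+,H_-))$ queries.
\end{lemma}
\begin{proof}
Purify the learner. The two versions of each query differ by at most $D(H_+,H_-)$ in operator norm. The final state vectors, and hence the probabilities of any event, therefore differ by at most $mD(H_+,H_-)$. The probability of a positive output is at least $2/3$ under $H_+$ and at most $1/3$ under $H_-$.
\end{proof}

\subsection{Perturbation theory}

\begin{fact}[Second-order perturbation theory; see e.g.~\cite{BDL}]\label{fact:pt}
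Let $H_0$ and $V$ be Hermitian, with $\|V\|\le v\le1/8$. Let $E$ be an eigenvalue of $H_0$ at distance at least $1$ from the others, with spectral projection $\Pi$. The ordered eigenvalues of $H_0+V$ in $[E-v,E+v]$ differ by $O(v^3)$ from those of
\[
H_{\rm eff}=E+\Pi V\Pi+\Pi V(E-H_0)^{-1}(I-\Pi)V\Pi
\]
on the range of $\Pi$. The constant does not depend on the dimension.
\end{fact}

To see the uniformity, let $|z-E|\le2v$. The compression of $H_0+V-z$ to the kernel of $\Pi$ is invertible, with inertia independent of $z$. Its Schur complement is $H_{\rm eff}-z+O(v^3)$ in operator norm. Counting negative eigenvalues gives the statement.

\section{Reducing hardness of learning to vector-valued polynomials}

Call $f:\{\pm1\}^p\to\R^r$ \emph{admissible} if $|\widehat{f_a}(S)|\le3^{|S|/2}$ for every component $f_a$ and every $S$. Write
\[
\gamma(f)=\min_x|f(x)|,\qquad N_{p,d}=\sum_{j=0}^d3^j\binom pj .
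\]

\begin{theorem}\label{thm:reduction}
Let $f:\{\pm1\}^p\to\R^r$ be admissible and of degree at most $k-1$. Then $m^*(P)\gtrsim\gamma(f)/\eta$ in each of two cases:
\begin{enumerate}[(a)]
\item $r=2$, $p=n-1$ and $|P|=1$;
\item $r=3$, $p=n-2$ and $|P|=2$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:poly} supplies the polynomials.

\begin{theorem}\label{thm:constructions}
For $p,d\ge1$, there are admissible maps $f:\{\pm1\}^p\to\R^r$ of degree at most $d$ with
\begin{enumerate}[(i)]
\item $r=2$ and $\gamma(f)^2\ge N_{p,d}/(12p(d+1))$;
\item $r=3$ and $\gamma(f)\gtrsim\sqrt{N_{p,d}}/d^2$, if $d$ is even;
\item $r=2$ and $\gamma(f)=2^p=\sqrt{N_{p,d}}$, if $d=p$.
\end{enumerate}
\end{theorem}

We have $N=N_{n-1,k-1}\le4N_{n-2,k-1}$ by Pascal's rule. These two theorems therefore give parts (i) and (iii) of Theorem~\ref{thm:main}, and the case $k=n$ of part (ii). Section~\ref{sec:three} proves the case $k=3$, and Section~\ref{sec:alg} proves part (iv).

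\begin{corollary}\label{cor:fixed}
For fixed odd $k\ge3$, large $n$, and every $P$ with $2\le|P|\le k$, we have $m^*(P)=\Theta_k(n^{(k-1)/2}/\eta)$.
\end{corollary}
\begin{proof}
Write $P=P'\otimes R$, where $R$ acts on $|P|-2$ qubits and $|P'|=2$. Take the hard pair $M\pm2\eta P'$ constructed below on the other $n-|P|+2$ qubits. On each eigenvector of $R$, the pair $M\otimes I\pm2\eta P$ restricts to that pair, possibly swapped. So the distance $D$ is unchanged. The upper bound is Theorem~\ref{thm:main}(iv).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

\begin{lemma}\label{lem:blocks}
Suppose $|\beta|\le\delta|b|$, where $\delta\ge0$.
\begin{enumerate}[(a)]
\item If $b\in\R^2$ and $K_\pm=b_1X+b_2Z\pm\beta Y$, then $D(K_+,K_-)\le2\delta$.
\item If $b\in\R^3$ and $K_\pm=\frac12b_1Z\otimes I+I\otimes(b\cdot\sigma)\pm\beta X\otimes X$, then $D(K_+,K_-)\le40\delta$.
\end{enumerate}
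\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction} given Lemma~\ref{lem:blocks}]
Assume $\gamma(f)>0$. On each of the $p$ qubits outside the support of $P$, put $\xi_i=(X_i+Y_i+Z_i)/\sqrt3$. These operators commute and have eigenvalues $\pm1$. In $f_a(\xi)$, every Pauli string with support $S$ has coefficient $3^{-|S|/2}\widehat{f_a}(S)\in[-1,1]$.

In case (a), take $P=Y$ and
\[
M=X\otimes f_1(\xi)+Z\otimes f_2(\xi).
\]
In case (b), take $P=X\otimes X$ and
\[
M=\tfrac12Z\otimes I\otimes f_1(\xi)+I\otimes\big(X\otimes f_1(\xi)+Y\otimes f_2(\xi)+Z\otimes f_3(\xi)\big).
\]
In both cases $M$ is $k$-local, has coefficients in $[-1,1]$, and has no $P$ term. On the joint eigenspace $\xi=x$, the operators $M\pm2\eta P$ restrict to $K_\pm$ with $b=f(x)$ and $\beta=2\eta$. Their distance $D$ is thus at most $80\eta/\gamma(f)$, and Lemma~\ref{lem:hybrid} finishes the proof.
\end{proof}

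\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
If $b=0$, then $\beta=0$ and there is nothing to prove. Otherwise, scale so that $|b|=1$.

(a) Both operators square to $E^2=1+\beta^2$. Their evolutions differ by $-2i\beta Y\sin(Et)/E$, which has norm at most $2|\beta|$.

(b) Since $D\le2$, we may assume $|\beta|\le1/4$. The term $I\otimes(b\cdot\sigma)$ has eigenvalues $\pm1$, and the other terms have total norm at most $3/4$. So all eigenvalues of $K_\pm$ have modulus in $[1/4,7/4]$. Expanding the square gives
\[
K_\pm^2=s+b_1R_\pm,\qquad s=1+\tfrac14b_1^2+\beta^2,\qquad R_\pm=Z\otimes(b\cdot\sigma)\pm2\beta X\otimes I .
\]
The two terms of $R_\pm$ anticommute, so $R_\pm^2=\rho^2$ with $\rho=\sqrt{1+4\beta^2}\ge1$. As $R_\pm$ is traceless, $K_+^2$ and $K_-^2$ both have spectrum $\Sigma=\{s+b_1\rho,\,s-b_1\rho\}$. For any function $\phi$ on $\Sigma$,
\[
\phi(K_\pm^2)=\frac{\phi(s+b_1\rho)+\phi(s-b_1\rho)}2+\frac{\phi(s+b_1\rho)-\phi(s-b_1\rho)}{2\rho}\,R_\pm .
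\]
Since $\|R_+-R_-\|=4|\beta|$, it follows that
\begin{equation}\label{eq:func}
\|\phi(K_+^2)-\phi(K_-^2)\|\le4|\beta|\max_\Sigma|\phi| .
\end{equation}
Now $e^{-iKt}=\phi(K^2)-iK\psi(K^2)$, where $\phi(\lambda)=\cos(t\sqrt\lambda)$ and $\psi(\lambda)=\sin(t\sqrt\lambda)/\sqrt\lambda$. On $\Sigma$ we have $|\phi|\le1$ and $|\psi|\le4$, for every $t$. Using \eqref{eq:func} for both functions, and $\|K_+-K_-\|=2|\beta|$,
\[
\|e^{-iK_+t}-e^{-iK_-t}\|\le4|\beta|+2|\beta|\cdot4+\tfrac74\cdot16|\beta|=40|\beta| .\qedhere
\]
\end{proof}

\section{Vector-valued polynomials with large absolute minima}\label{sec:poly}

On $\{\pm1\}^p$, the elementary symmetric polynomials satisfy
\begin{equation}\label{eq:rec}
e_1e_j=(j+1)e_{j+1}+(p-j+1)e_{j-1},\qquad e_0=1,\quad e_{-1}=0 .
\end{equation}
Let $u_j=e_j/\binom pj^{1/2}$, the orthonormal Krawtchouk polynomials, and let $u_{-1}=0$. We show that nearby members of this sequence cannot be small together. The tool is an identity of Dombrowski and Fricke~\cite{DF} for three-term recurrences, which we rederive as \eqref{eq:df}.

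\begin{lemma}\label{lem:kraw}
At every point of $\{\pm1\}^p$:
\begin{enumerate}[(a)]
\item $\max(|u_d|,|u_{d-1}|)\ge1/(2\sqrt d)$ for $1\le d\le p$;
\item $\max(|u_d|,|u_{d-2}|)\ge1/(3d^2)$ for even $d$ with $2\le d\le p/2+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|u_{p-j}|=|u_j|$, because $e_{p-j}=e_pe_j$. In (a) we may therefore replace $d$ by $p-d+1$ when that is smaller. So assume $d\le p/2+1$ in both parts.

Put $s=e_1$ and $a_j=\sqrt{j(p-j+1)}$. Then \eqref{eq:rec} reads $su_j=a_{j+1}u_{j+1}+a_ju_{j-1}$. Also $a_{j+1}^2-a_j^2=p-2j$, so $a_0\le\dots\le a_d\le\sqrt{dp}$. Define
\[
S_j=a_j^2(u_j^2+u_{j-1}^2)-a_jsu_ju_{j-1}.
\]
Substituting the recurrence for $su_j$ into $S_j$ and $S_{j+1}$ gives
\begin{equation}\label{eq:turan}
S_j=a_j^2u_j^2-a_ja_{j+1}u_{j+1}u_{j-1},\qquad S_{j+1}=a_{j+1}^2u_j^2-a_ja_{j+1}u_{j+1}u_{j-1}.
\end{equation}
Since $S_0=0$, subtracting and summing yields
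\begin{equation}\label{eq:df}
S_d=\sum_{j=0}^{d-1}(p-2j)u_j^2\ge p .
\end{equation}
In each part, let $\mu$ be the maximum to be bounded.

(a) If $|s|\le2a_d$, then $p\le S_d\le4a_d^2\mu^2\le4dp\mu^2$, as required. Otherwise the recurrence gives $|u_{j+1}|\ge2|u_j|-|u_{j-1}|$ for $0\le j<d$. Then $|u_j|$ is increasing, and $|u_d|\ge1$.

(b) The recurrence gives $|u_{j+1}|\le|u_{j-1}|+|s||u_j|/a_{j+1}$. Sum this over $j=0,2,\dots,d-2$, and apply Cauchy--Schwarz with \eqref{eq:df}:
\[
|u_{d-1}|\le|s|\sqrt{S_d}\,\Big(\sum_{j=0,2,\dots,d-2}\frac1{(j+1)(p-j)(p-2j)}\Big)^{1/2}\le\frac{|s|\sqrt{dS_d}}p .
\]
The last step uses $(j+1)(p-2j)\ge p$ and $p-j\ge p/2$, which hold for $j\le p/2-1$. Multiply by $|u_{d-1}|$ and use $|su_{d-1}|\le2a_d\mu$. With $w=\sqrt{S_d/p}\ge1$, this gives $u_{d-1}^2\le2d\mu w$. The second identity in \eqref{eq:turan}, at $j=d-1$, now implies
\[
w^2\le d(u_{d-1}^2+\mu^2)\le2d^2\mu w+d\mu^2 .
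\]
Hence $1\le2d^2\mu+d\mu^2$, which forces $\mu\ge1/(3d^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constructions}]
(i) Let $T_j=3^j\binom pj$, and choose $j\le d$ maximizing $T_j$. Then $1\le j\le p$ and $T_j\ge N_{p,d}/(d+1)$. Both $T_j$ and $T_{j-1}$ are at least $jT_j/(3p)$. For $f=(3^{j/2}e_j,\,3^{(j-1)/2}e_{j-1})$, Lemma~\ref{lem:kraw}(a) gives
\[
|f|^2=T_ju_j^2+T_{j-1}u_{j-1}^2\ge T_j/(12p).
\]

(ii) If $d>p/8$, it suffices to append a zero component to the map from (i). Otherwise let $\ell=\lfloor p/(4d)\rfloor$, so that $\ell\ge2$ and $\ell\ge p/(8d)$. Split the variables into $x\in\{\pm1\}^{p-\ell}$ and $y\in\{\pm1\}^\ell$, and set
\[
f(x,y)=3^{d/2}\big(e_d(x),\ e_1(y)e_{d-1}(x),\ e_2(y)e_{d-2}(x)\big).
\]
Each component is homogeneous of degree $d$ with coefficients in $\{0,3^{d/2}\}$, so $f$ is admissible. With $B=\binom{p-\ell}d$, we have
\[
\binom{p-\ell}{d-1}\ge\frac{Bd}p,\qquad\binom{p-\ell}{d-2}\ge\frac{Bd^2}{2p^2}.
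\]
Since $e_1(y)^2-2e_2(y)=\ell$, either $e_1(y)^2\ge\ell/2$ or $|e_2(y)|\ge\ell/4$. In these two cases, respectively,
\[
|f|^2\ge3^dB\Big(u_d(x)^2+\frac{u_{d-1}(x)^2}{16}\Big)
\quad\text{or}\quad
|f|^2\ge3^dB\Big(u_d(x)^2+\frac{u_{d-2}(x)^2}{2048}\Big).
\]
Lemma~\ref{lem:kraw}, applied to the $p-\ell\ge2d$ variables $x$, gives $|f|^2\gtrsim3^dB/d^4$ in both cases. Finally,
\[
B\ge\binom pd\Big(1-\frac{d\ell}{p-d}\Big)\ge\frac12\binom pd,
\]
and $N_{p,d}\le2T_d$ because $T_j\ge2T_{j-1}$ for $j\le p/8$.

(iii) Take the real and imaginary parts of $\prod_{j=1}^p(1+i\sqrt3\,x_j)$. This product has modulus $2^p$, and its coefficient at $S$ has modulus $3^{|S|/2}$.
\end{proof}

\subsection{Limits on absolute minima: proof of Theorem~\ref{thm:limit}}

We use two consequences of hypercontractivity~\cite[Theorems 9.23 and 9.24]{OD}. Let $q$ be a nonzero real polynomial of degree at most $j$ on the hypercube. Then
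\[
\Pr[|q|\ge t\|q\|_2]\le\exp\big(-\tfrac j{2e}t^{2/j}\big)\qquad\text{for }t\ge(2e)^{j/2}.
\]
If $q$ has mean zero, then also $\Pr[q>0]\ge e^{-2j}/4$. For odd degree we apply the Borsuk--Ulam theorem with the parametrization of the Hobby--Rice theorem~\cite{HR}. See~\cite{Esk} for a related use on faces of the cube.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We may assume $n$ is large. Write $f=g+h$, where $g$ is the homogeneous part of degree $d$, and put $L=C(n\log n)^{(d-1)/2}$. Call $x$ \emph{typical} if $|h(x)|\le L$ and $|\partial_ig(x)|\le L$ for all $i$. The components of $h$ and of each $\partial_ig$ have degree at most $d-1$ and $L^2$ norm $O(n^{(d-1)/2})$. For large $C=C(d,r)$, the tail bound shows that a uniform $x$ is atypical with probability at most $n^{-2r-1}$. Flipping one coordinate of a typical point changes $g$ by at most $2L$.

\emph{The case $r=1$.} Take independent uniform $x,x'$. With probability at least $e^{-4d}/16$, we have $g(x)\ge0\ge g(x')$. Change $x$ to $x'$ one coordinate at a time, in order. Each of the $n+1$ points on this path is uniform, so with positive probability the sign condition holds and all these points are typical. At some point of such a path $|g|\le2L$, and there $|f|\le3L$.

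\emph{The case of odd $d$.} At most $2n^{2r}$ sequences $z\in\{\pm1\}^n$ have at most $2r$ sign changes. By a union bound, we can fix $x$ such that the coordinatewise product $xz$ is typical for all of them.

For a unit vector $\omega\in\R^{r+1}$, cut $[0,n]$ into consecutive intervals of lengths $n\omega_0^2,\dots,n\omega_r^2$, and give the $j$th interval the sign of $\omega_j$. Let $s_i(\omega)$ be the average sign on $[i-1,i]$. Extend $g$ multilinearly. The map $\omega\mapsto g(xs(\omega))\in\R^r$ is continuous and odd, so it has a zero $\omega$ by the Borsuk--Ulam theorem.

At most $r$ coordinates of $s(\omega)$ lie in $(-1,1)$. Every rounding $z$ of these coordinates to $\pm1$ has at most $2r$ sign changes, so every such $xz$ is typical. The values $g(xz)$ thus form a set of diameter at most $2rL$. By multilinearity, its convex hull contains $0$. Hence $|f(xz)|\le(2r+1)L$.
\end{proof}

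\section{Hardness for one-qubit targets}

\subsection{Locality three: proof of Theorem~\ref{thm:main}(ii)}\label{sec:three}

We first show that a real Hamiltonian with well separated levels hides every imaginary perturbation. The bound on the motion of the eigenvectors uses the filter from quasi-adiabatic continuation~\cite{HW}.

\begin{lemma}\label{lem:real}
Let $M$ be a real symmetric matrix whose eigenvalues are simple and at least $\Delta$ apart. Let $P$ be Hermitian with purely imaginary entries and $\|P\|\le1$. Then $D(M+\beta P,M-\beta P)\lesssim|\beta|/\Delta$.
\end{lemma}
\begin{proof}
We may assume $0\le\beta\le\Delta/4$. For $|b|\le\beta$, the ordered eigenvalues $E_j$ of $H(b)=M+bP$ are at least $\Delta/2$ apart. Choose smooth unit eigenvectors $v_j(b)$ with $\langle v_j,v_j'\rangle=0$. Then $v_j'=Gv_j$, where $G$ has zero diagonal in this basis and
\[
\langle v_i,Gv_j\rangle=\langle v_i,Pv_j\rangle/(E_j-E_i)\qquad(i\ne j).
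\]
Fix a smooth odd function $g$ with $g(x)=1/x$ for $|x|\ge1$. Since $g,g'\in L^2(\R)$, we have $g(x)=\int\phi(t)e^{itx}\,dt$ for some $\phi\in L^1(\R)$. Comparing entries shows that
\[
G=\frac2\Delta\int\phi(t)\,e^{-2itH(b)/\Delta}Pe^{2itH(b)/\Delta}\,dt,
\]
so $\|G\|\lesssim1/\Delta$. The unitary $U$ sending each $v_j(-\beta)$ to $v_j(\beta)$ therefore satisfies $\|U-I\|\lesssim\beta/\Delta$.

The matrices $H(\beta)$ and $H(-\beta)$ are complex conjugates, so they have the same eigenvalues. Thus $H(\beta)=UH(-\beta)U^\dagger$, and their distance $D$ is at most $2\|U-I\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $k=3$]
Here $\sqrt N=\Theta(n)$. Part (iii) covers bounded $n$, so assume $\ell=\lfloor(n-1)/2\rfloor\ge64$. Let $P=Y$ on the first qubit, and choose two disjoint groups of $\ell$ other qubits. For group $a\in\{1,2\}$, let $J_a=\frac12\sum_i\sigma_i$ be its total spin. Define $s_a=J_a^z$ and
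\[
R_a=|J_a|^2=\frac{3\ell}4+\frac12\sum_{i<j}\sigma_i\cdot\sigma_j,\qquad
T_a=R_a-s_a^2=\frac\ell2+\frac12\sum_{i<j}(X_iX_j+Y_iY_j).
\]
Put $\omega=R_1+R_2+\ell/2$ and $L=J_1^+J_2^+$, where $J^+=J^x+iJ^y$. For a small absolute constant $\eps>0$, let $M=H_0+\eps V_1+\eps^2V_2$, with
\begin{align*}
H_0&=s_1\big(3R_2-2R_1+\tfrac\ell4\big)+s_2\big(3R_1-2R_2+\tfrac\ell4\big),\\
V_1&=|1\rangle\langle0|\otimes L+|0\rangle\langle1|\otimes L^\dagger,\\
V_2&=X\otimes(T_1-T_2)+\tfrac14Z\otimes\big(T_1+T_2-\tfrac\omega2\big).
\end{align*}

\medskip\noindent\textbf{The coefficients are bounded.}
The identity $(Z_i+Z_j)\,\sigma_i\cdot\sigma_j=Z_i+Z_j$ gives
\[
s_a\Big(R_a-\frac{5\ell}4\Big)=\frac14\sum_{i<j}\ \sum_{h\ne i,j}Z_h\,\sigma_i\cdot\sigma_j-\frac{s_a}2 ,
\]
with all indices in group $a$. This operator is $3$-local with coefficients $O(1)$. The same is true of $s_1(R_2-3\ell/4)$. The first term of $H_0$ equals $3s_1(R_2-3\ell/4)-2s_1(R_1-5\ell/4)$, and the second is symmetric to it. So $H_0$ is $3$-local with coefficients $O(1)$.

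The operators $L$, $T_1-T_2$ and $T_1+T_2-\omega/2$ contain only strings of weight two, with coefficients $O(1)$, because their identity components vanish. Hence $M$ has no $P$ term, and $M/C$ is a valid instance for some absolute constant $C$.

\medskip\noindent\textbf{Decomposition into ladders.}
Decompose each group into irreducible spin representations. Fix one representation in each group, a value of $s_1-s_2$, and a basis state of the unused qubit if there is one. Call the resulting subspace a \emph{ladder}. It has a basis indexed by consecutive values of $s_1$, and in the standard spin basis $L$ is a real matrix raising $s_1$ by one.

On a ladder, $R_1$, $R_2$ and $\omega\ge\ell/2$ are scalars. The eigenvalues of $H_0$ there are simple and have spacing exactly $\omega$, since the two brackets in $H_0$ sum to $\omega$. The spin relations give
\[
L^\dagger L=(T_1-s_1)(T_2-s_2),\qquad LL^\dagger=(T_1+s_1)(T_2+s_2),\qquad |s_a|\le T_a\le R_a .
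\]
The target qubit tensored with a ladder is invariant under both $M$ and $P$. On this block $M$ is real, $P$ is imaginary, $\|V_1\|\le\omega$ and $\|V_2\|\le2\omega$.

\medskip\noindent\textbf{Every level splits.}
On such a block each eigenvalue $E$ of $H_0$ has multiplicity two. Let $\Pi$ be its projection. Then $\Pi V_1\Pi=0$, and $V_2$ commutes with $\Pi$. The second-order term from $V_1$ is
\[
\frac{\eps^2}\omega\big(|1\rangle\langle1|\otimes LL^\dagger-|0\rangle\langle0|\otimes L^\dagger L\big).
\]
On this level its traceless part is $-\eps^2Z(T_1T_2+s_1s_2)/\omega$, where $T_a$ and $s_a$ now denote eigenvalues. Put $\mu=(T_1+T_2)/(2\omega)$ and $\delta=(T_1-T_2)/\omega$. Applying Fact~\ref{fact:pt} to $M/\omega$, the traceless part of $H_{\rm eff}$ is $\eps^2(\delta X+\zeta Z)$, where
\[
\zeta=\frac\mu2-\frac18-\frac{T_1T_2+s_1s_2}{\omega^2}
=-\Big(\mu-\frac14\Big)^2-\frac1{16}+\frac{\delta^2}4-\frac{s_1s_2}{\omega^2}.
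\]
We have $|s_1s_2|\le\omega/2$, so $|s_1s_2|/\omega^2\le1/\ell\le1/64$. Thus either $|\delta|\ge1/4$ or $\zeta\le-1/32$.

The level therefore splits into two eigenvalues of $M$ at distance at least $\omega(\eps^2/16-O(\eps^3))$. Eigenvalues coming from different levels are at least $\omega(1-O(\eps))$ apart. For small fixed $\eps$, every block of $M/C$ thus has simple eigenvalues that are $\Omega(n)$ apart. Lemmas~\ref{lem:real} and~\ref{lem:hybrid} give $m^*(P)\gtrsim n/\eta$.
\end{proof}

\subsection{Approximate knowledge: the lower bound in Theorem~\ref{thm:approx}}

We now let the field on the target vanish at some points. To compensate, we replace the perturbation $P$ by $P\otimes q$, where $q$ vanishes at those points and has coefficients very close to those of the constant $1$.

\begin{lemma}\label{lem:hermite}
Fix $d\ge2$ and let $\ell$ be large. On $\{\pm1\}^{3\ell}$ there are a complex polynomial $W$ and a real polynomial $q$, both of degree at most $d$, such that:
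\begin{enumerate}[(i)]
\item $|\widehat W(S)|\le1$ for all $S$;
\item $\widehat q(\emptyset)=1$, and $|\widehat q(S)|\lesssim_d\ell^{-\lfloor d/2\rfloor}$ for $S\ne\emptyset$;
\item $|q|\lesssim_d\ell^{-d/2}|W|$ at every point.
\end{enumerate}
\end{lemma}
\begin{proof}
For $x\in\{\pm1\}^{2\ell}$ and $y\in\{\pm1\}^\ell$, set
\[
W=\sum_{j=0}^di^je_j(y)e_{d-j}(x),\qquad u=\frac{e_1(x)}{\sqrt\ell},\quad v=\frac{e_1(y)}{\sqrt\ell},\quad z=u+iv .
\]
Then (i) holds. By \eqref{eq:rec}, $\ell^{-j/2}e_j(y)=E_j(v)$, where $E_{-1}=0$, $E_0=1$ and
\[
(j+1)E_{j+1}=vE_j-\big(1-\tfrac{j-1}\ell\big)E_{j-1}.
\]
The polynomial $E_j$ has degree $j$ and the parity of $j$. As $\ell\to\infty$, it converges coefficientwise to $[t^j]e^{tv-t^2/2}$. Likewise $\ell^{-j/2}e_j(x)$ is a polynomial in $u$ converging to $[t^j]e^{tu-t^2}$. Therefore $\ell^{-d/2}W=w_\ell(u,v)$ for a polynomial $w_\ell$ of degree $d$, and coefficientwise
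\[
w_\ell(u,v)\longrightarrow[t^d]\,e^{tu-t^2}e^{itv+t^2/2}=\mathrm{He}_d(z)/d! .
\]
Here $\mathrm{He}_d$ is the Hermite polynomial, which has $d$ simple real roots.

The polynomial $p_\ell(u)=w_\ell(u,0)$ is real, because $E_j(0)=0$ for odd $j$. For large $\ell$ it thus has $d$ real roots, uniformly bounded and uniformly separated. The root nearest to $z$ is at distance at least $|v|$ from $z$. Every other root is at distance $\gtrsim_d1+|z|$. Hence
\[
|p_\ell(z)|\gtrsim_d|v|(1+|z|)^{d-1}.
\]
The difference $w_\ell(u,v)-p_\ell(u+iv)$ has degree at most $d$, is divisible by $v$, and has coefficients tending to zero. It is therefore $o(1)\cdot|v|(1+|z|)^{d-1}$, uniformly in $u,v\in\R$. For large $\ell$ we conclude that $|w_\ell(u,v)|\gtrsim_d|v|(1+|v|)^{d-1}$.

Let $h=2\lfloor d/2\rfloor\ge2$. Then $E_h(0)\to\mathrm{He}_h(0)/h!\ne0$, and we may define
\[
q=1-\frac{e_h(y)}{\ell^{h/2}E_h(0)}=1-\frac{E_h(v)}{E_h(0)} .
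\]
The first expression gives (ii). The second is a polynomial in $v$ of degree at most $d$, with bounded coefficients and no constant term. So $|q|\lesssim_d|v|(1+|v|)^{d-1}$, which gives (iii).
\end{proof}

To prove the lower bound, take $d=k-1$ and $\ell=\lfloor(n-1)/3\rfloor$. Substitute Pauli $Z$ operators for the variables, let $P=Y$ on a further qubit, and set
\[
M=X\otimes\operatorname{Re}W+Z\otimes\operatorname{Im}W,\qquad H_\pm=M\pm2\eta\,Y\otimes q .
\]
For large $n$, the Hamiltonians $H_\pm$ are $k$-local with coefficients in $[-1,1]$. Their coefficients of $P$ are $\pm2\eta$. All their other coefficients are within $O_k(\eta n^{-\lfloor(k-1)/2\rfloor})$ of those of $M$, so $M$ is valid side information for both. Applying Lemma~\ref{lem:blocks}(a) in each block gives $D(H_+,H_-)\lesssim_k\eta n^{-(k-1)/2}$. Lemma~\ref{lem:hybrid} completes the proof. \qed

\section{Matching algorithms}\label{sec:alg}

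Both algorithms are assembled from standard tools. We count only queries and evolution time.

\subsection{Known coefficients: proof of Theorem~\ref{thm:main}(iv)}

We undo the estimated evolution after each query, as in Yuan and Fung~\cite{YF}, and refine the estimate on the schedule of robust phase estimation~\cite{KLY}.

At most $2|P|N$ strings of weight at most $k$ anticommute with $P$. So $\Lambda=\sqrt{2|P|N}$ satisfies $\|[M,P]\|_F\le2\Lambda$. Every query will have duration $t=1/(100\Lambda)$.

Suppose the current estimate $\widehat\beta$ has error $\theta=\beta-\widehat\beta$ with $|\theta|\le\delta\le1$. Define the known operators
\[
K=M+\widehat\beta P,\qquad P(s)=e^{iKs}Pe^{-iKs},\qquad A=\int_0^tP(s)\,ds .
\]
One query implements $U=e^{iKt}e^{-iHt}$. By Duhamel's formula, both $U$ and $e^{-i\theta A}$ are within $\theta^2t^2/2$ of $I-i\theta A$. With $L=\lfloor1/(2\delta t)\rfloor$, it follows that
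\[
\|U^L-e^{-iL\theta A}\|\le L\delta^2t^2\le1/200 .
\]
Since $[K,P]=[M,P]$, for $0\le s\le t$ we have
\[
\ntr(PP(s))=1-\tfrac12\|P(s)-P\|_F^2\ge1-2s^2\Lambda^2\ge\tfrac12 .
\]
Thus $t/2\le\|A\|\le t$. As $A$ is traceless, its largest and smallest eigenvalues differ by some $g\in[t/2,2t]$. Let $v_+$ and $v_-$ be corresponding unit eigenvectors.

Apply $U^L$ to $(v_++v_-)/\sqrt2$, and measure the projection onto $(v_++iv_-)/\sqrt2$. The acceptance probability is within $1/200$ of $\pi(\theta)=(1+\sin(Lg\theta))/2$. Since $1/(8\delta)\le Lg\le1/\delta$, the function $\pi$ has slope at least $1/(30\delta)$ on $[-\delta,\delta]$. Estimate the acceptance probability to within $1/100$, clip it to $\pi([-\delta,\delta])$, and invert $\pi$. This determines $\theta$ to within $0.45\,\delta$.

Start from $\widehat\beta=0$ and run this step with $\delta=2^{-j}$ for $0\le j<J=\lceil\log_2(1/\eta)\rceil$. With $O(J-j)$ repetitions, step $j$ fails with probability at most $4^{j-J}$, and these probabilities sum to less than $1/3$. The number of queries is $O\big(\sum_j(J-j)2^j/t\big)=O(\Lambda/\eta)$, and the total time is $O(1/\eta)$. \qed

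\subsection{Unknown coefficients: the upper bound in Theorem~\ref{thm:approx}}

Given a circuit and its inverse, amplitude estimation~\cite{BHMT} finds the norm of a marked component of its output to within $\eps$, with failure probability $\delta$, from $O(\eps^{-1}\log(1/\delta))$ uses. We apply it at dyadic scales, as in quantum mean estimation~\cite{Mon}.

Take $P=Y$, let $X$ and $Z$ act on the same qubit, and write $A(t)=e^{iHt}Ae^{-iHt}$. Both $\|[H,X]\|_F$ and $\|[H,Z]\|_F$ are at most $\Lambda=2\sqrt{2N}$. The function $F(t)=\ntr(ZX(t))$ satisfies $F(0)=0$, $F'(0)=2\beta$ and $|F''|\le\Lambda^2$. Define
\[
a_\pm(t)=\tfrac14\big\|(Z(-t)-Z)\pm(X(t)-X)\big\|_F\le t\Lambda/2 .
\]
Expanding the squares gives $4(a_+^2-a_-^2)=F(2t)-2F(t)$. With $t_j=2^{-j}/\Lambda$ and $J=\lceil\log_2(\Lambda/\eta)\rceil$, this telescopes to
\begin{equation}\label{eq:tele}
\frac{F(t_J)}{t_J}=\frac{F(t_0)}{t_0}-\sum_{j=1}^J\frac{2\big(a_+(t_j)^2-a_-(t_j)^2\big)}{t_j}.
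\end{equation}
The left side is within $t_J\Lambda^2/2\le\eta/2$ of $2\beta$.

Each $a_\pm(t)$ is the norm of an average of four unitaries applied to half of a maximally entangled state. A uniform superposition over the four unitaries makes it the amplitude of a marked outcome in a circuit with $O(1)$ queries. Similarly, $F(t_0)=2a^2-1$ for the amplitude $a=\frac12\|Z+X(t_0)\|_F\le1$.

Estimate all $2J+1$ amplitudes to within $\eps=\eta/(4\Lambda(J+1))$, each with failure probability $1/(6J+3)$, and clip the estimates to the stated ranges. Each of the $J+1$ terms on the right of \eqref{eq:tele} then has error at most $4\eps\Lambda$. This determines $\beta$ to within $3\eta/4$, with probability at least $2/3$, using $O(\Lambda J^3/\eta)$ queries. \qed

\end{document}
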